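\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dc}{\delta_{\mathrm c}}
\newcommand{\di}{\delta_{\mathrm i}}
\newcommand{\Ec}{\mathcal E_{\mathrm c}}
\newcommand{\Ei}{\mathcal E_{\mathrm i}}

\title{Outer Smoothness and the Optimal Linear Rate\\ for Simulated Stochastic Function Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a $\mu$-strongly convex stochastic composition with $T$ exact gradients and $O(M)$ simulated samples per exact gradient. Blanchet, Goldfarb, Iyengar, Li and Zhou proved linear convergence in this model when the outer functions have Lipschitz third derivatives and $M$ exceeds a dimension-dependent threshold. We determine the optimal dimension-free rate for outer functions with $2+\beta$ derivatives, $0\le\beta\le2$. The best contraction factor per exact gradient is $(1+\Theta(\sqrt{\mu/\delta}))^{-4}$. If the inner distribution may depend on the outer sample, then $\delta=M^{-\min(\beta,1)/2}$, up to a logarithm at $\beta=1$. If the two levels are independent, then $\delta=M^{-1/2}+(MT)^{-\beta/2}$ after an initial phase. The upper bounds use multilevel simulation. The lower bounds hide the inner mean by secret sharing, and they hold for all randomized algorithms, even those that see every sampled function in full.
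\end{abstract}

\section{Introduction}

\subsection{Motivation}
Many estimation problems lead to an objective with an expectation inside a nonlinear function,
\begin{equation}\label{prob}
\min_{x\in\D}F(x),\qquad F(x)\triangleq\E_v f_v(\bar g_v(x)),\qquad \bar g_v(x)\triangleq\E[g_w(x)\mid v],
\end{equation}
where $\D\subset\R^p$ and $g_w$ takes values in $\R^d$. We call the problem \emph{independent} if the law of $w$ does not depend on $v$, and \emph{conditional} in general. Exact gradients of $F$ are expensive. Samples of $f_v$ and $g_w$ are cheap, but substituting them into the chain rule gives a biased gradient.

Blanchet, Goldfarb, Iyengar, Li and Zhou \cite{BGILZ} removed this bias for the independent problem by multilevel randomization. Their Theorem 1 gives an unbiased estimator of $\nabla F(x)-\nabla F(y)$ with finite expected cost and second moment at most $C_\D\|x-y\|^2$. Their Theorem 2 deduces that Simulated SVRG, which uses one exact gradient and $M$ simulated gradients per epoch, converges linearly. For the best step size, the contraction factor in that theorem is of order
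\begin{equation}\label{old}
\sqrt{C_\D/(\mu^2M)},
\end{equation}
and there is no guarantee unless $M>16C_\D/\mu^2$. The constant $C_\D$ involves powers of $p$ and $d$ and a term proportional to $(\operatorname{diam}\D)^p$. The proof uses Lipschitz third derivatives of $f_v$ and Lipschitz second derivatives of $g_w$, and it assumes that the iterates remain in $\D$. This leaves open how much of the smoothness is needed, and what rate is possible when it is absent.

\subsection{Contributions}
Suppose that the outer functions have $2+\beta$ bounded derivatives in the H\"older sense, so that \cite{BGILZ} corresponds to $\beta=2$. Of the inner maps we require bounded Lipschitz Jacobians and a fourth moment. Put
\begin{equation}\label{deltas}
\gamma=\min(\beta,1),\qquad \dc=M^{-\gamma/2},\qquad \di=M^{-1/2}+(MT)^{-\beta/2}.
\end{equation}
Let $\Ec$ and $\Ei$ be the smallest relative errors that can be guaranteed in every dimension, for conditional and for independent problems respectively, with $T$ exact gradients and $O(MT)$ samples (Definition \ref{def:minimax}). We prove two results, with constants $c,C>0$ depending only on $\beta$.

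First, for conditional problems, every $T\ge1$ and $\beta\ne1$,
\begin{equation}\label{mainc}
c\big(1+C\sqrt{\mu/\dc}\big)^{-4T}\le\Ec\le C\big(1+c\sqrt{\mu/\dc}\big)^{-4T}.
\end{equation}
For $\beta>1$ this replaces \eqref{old} by $O(1/(\mu^2M))$, which is its square with a dimension-free constant. It also gives an accelerated rate when $M$ is too small for \eqref{old} to apply. Below three derivatives linear convergence persists, but the optimal power of $M$ decreases in proportion to $\beta$.

Second, for independent problems, every $\beta\in[0,2]$ and $T\ge2T_0$, where $T_0=O(\mu^{-1/2}\log(MT/\mu))$,
\begin{equation}\label{maini}
c\big(1+C\sqrt{\mu/\di}\big)^{-4T}\le\Ei\le C\big(1+c\sqrt{\mu/\di}\big)^{-4(T-T_0)}.
\end{equation}

The two bounds separate the two kinds of composition. Let $0<\beta<1$ and $T\geq 2T_0$, and ask for a contraction factor that does not depend on $\mu$, as in \cite{BGILZ}. The total number of samples that is necessary and sufficient has order
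\[
T\mu^{-2/\beta}\quad\text{(conditional)},\qquad\qquad T\mu^{-2}+\mu^{-2/\beta}\quad\text{(independent)}.
\]
So the cost of a rough outer function is paid in every epoch in the first case and only once in the second. At $\beta=0$, where only first and second derivatives are bounded, no amount of simulation improves the order of the rate of accelerated gradient descent in either case.

These results have three limitations. For conditional problems with $\beta=1$, our upper bound has $\dc\log M$ in place of $\dc$. For independent problems with $\beta\le1$, we do not determine the rate when $T<2T_0$. Finally, the hard instances have very large dimension, so faster rates in a fixed dimension are not excluded.

\subsection{Related works}
Stochastic compositional gradient methods with sublinear rates were developed in \cite{WFL}. For finite sums with $n$ components in total and condition number $\kappa$, variance reduction \cite{JZ} gives linear convergence. The cost of halving the error is $O(n+\kappa^3)$ in \cite{LWL}, $O(n+\kappa^{2.5})$ in \cite{XX}, and $O(n+\kappa\sqrt n)$ for a single outer function in \cite{ZX}. These methods need only Lipschitz gradients, but they compute the inner mean exactly at each reference point. The model of \cite{BGILZ} does not supply that mean, and \eqref{maini} quantifies what is lost without it.

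For objectives without composition, \cite{ZMJ} combined exact and sampled gradients. Allen-Zhu \cite{AZ} accelerated SVRG for a convex average of nonconvex functions by treating an epoch as one gradient step, and we follow that idea. The dependence $M^{1/4}\sqrt\mu$ in the smooth case is the one found there; related finite-sum lower bounds are in \cite{ZG}. Combining \cite{AZ} with Theorem 1 of \cite{BGILZ} would give acceleration for $\beta=2$ with the constant $C_\D$. That analysis needs an unbiased estimator, which by Corollary \ref{cor:threshold} is unavailable with dimension-free constants when $\beta<1$.

Our estimator is a variant of the randomized multilevel estimators of \cite{RG,BG,BGILZ}. For conditional problems, multilevel and other bias-reduction methods are studied in \cite{HCH,GK,HK,SHK}, with sublinear rates from samples alone. In particular, \cite{GK,SHK} construct unbiased gradients of finite variance under H\"older Hessians. Linear convergence requires control of gradient \emph{differences}, which costs one more derivative. The lower bounds for compositions in \cite{HZCH,ZL,WY} concern models without exact gradients. Our lower bounds use two existing ideas: the reduction of adaptive matrix-vector queries to block Krylov methods in \cite{Chewi}, of which we prove the version we need, and Shamir's secret sharing \cite{Shamir}.

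\subsection{Organization}
Section 2 gives the oracle model and the algorithms, and Section 3 gives examples. Section 4 states the assumptions and then proves the upper bounds (Theorems \ref{thm:cond} and \ref{thm:ind}) and the lower bounds (Theorem \ref{thm:lower}).

\section{Problem Description and Algorithms}

\subsection{Problem description}
Vector norms are Euclidean, and norms of matrices and higher derivatives are operator norms. We write $\Pi$ for the projection onto $\D$, $x_\star$ for the minimizer, $F_\star=F(x_\star)$, and $\Delta=F(\tilde x_0)-F_\star$ for the gap at the starting point $\tilde x_0\in\D$. The gradient is
\[
\nabla F(x)=\E\big[\nabla g_w(x)^\top\nabla f_v(\bar g_v(x))\big].
\]
An algorithm knows $\D,\tilde x_0,\mu,\beta$, but not the laws of $v$ and $w$. It may use three operations in any adaptive order.
\begin{itemize}
\item An \emph{exact call} at $x\in\D$ returns $F(x)$ and $\nabla F(x)$.
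\item An \emph{outer draw} generates a new $v$ and reveals the function $f_v$.
\item An \emph{inner draw} names an earlier outer draw, generates a new $w$ given that $v$, and reveals the function $g_w$.
\end{itemize}
A \emph{$(T,M)$-algorithm} makes at most $T$ exact calls and at most $5MT$ draws in expectation. Here $T\ge1$ and $M\ge4$ are integers, and the factor $5$ is for convenience. The lower bounds allow unlimited computation with the revealed functions. Our algorithms use only $O(1)$ values and first derivatives per draw.

\subsection{Simulation of gradient differences}
Let $K=\lceil\log_2M\rceil$ if $\beta\le1$ and $K=\infty$ if $\beta>1$. For $0\le\ell<K$ define
\begin{equation}\label{levels}
Z=\sum_{0\le\ell<K}2^{(1-\beta)\ell/2},\qquad \tilde p_\ell=\frac{2^{-(1+\beta)\ell/2}}{Z},\qquad
\bar\delta=\max\Big\{4M^{-\gamma/2},\frac{20Z}{\sqrt M}\Big\}.
\end{equation}
Then $\sum_\ell2^\ell\tilde p_\ell=1$, and so $\sum_\ell\tilde p_\ell\le1$. Summing the geometric series shows that $\bar\delta\le C\dc$ for $\beta\ne1$ and $\bar\delta\le C\dc\log M$ for $\beta=1$.

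\begin{algorithm}[H]
\caption{Simulated difference $W(x,y)$}\label{alg:W}
\begin{algorithmic}
\STATE Draw $v$. Given $v$, draw $w_0,w_1,\dots$ independently, as needed.
\STATE Let $\Psi(a,a')=\nabla g_{w_0}(x)^\top\nabla f_v(a)-\nabla g_{w_0}(y)^\top\nabla f_v(a')$.
\STATE Let $\Psi_{i:j}$ be $\Psi$ evaluated at the average of $(g_{w_k}(x),g_{w_k}(y))$ over $i\le k\le j$.
\STATE For $m=2^\ell$, let $Y_\ell=\Psi_{1:2m}-\frac12(\Psi_{1:m}+\Psi_{m+1:2m})$.
\STATE Independently select level $\ell$ with probability $\tilde p_\ell$, and no level with the remaining probability.
\STATE \textbf{Output:} $\Psi_{1:1}+Y_\ell/\tilde p_\ell$ if level $\ell$ is selected, and $\Psi_{1:1}$ otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Optimization algorithms}
The optimization method accepts any estimator with the following property.

\begin{definition}\label{def:acc}
Let $\delta\ge M^{-1/2}$. An estimator $W$ has \emph{accuracy} $\delta$ if, for all $x,y\in\D$, the error $\xi=W(x,y)-\nabla F(x)+\nabla F(y)$ satisfies
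\[
\|\E\xi\|\le\delta\|x-y\|,\qquad \E\|\xi\|^2\le M\delta^2\|x-y\|^2 .
\]
\end{definition}

When $\delta$ is small compared with $\mu$, we run SVRG epochs with decreasing steps. Otherwise we add momentum between epochs. The bias of $W$ could accumulate under momentum, so a second exact call, at a random iterate, is used to cancel it in expectation. Every evaluation of $W$ uses fresh draws.

\begin{algorithm}[H]
\caption{Simulated SVRG with bias-corrected momentum}\label{alg:opt}
\begin{algorithmic}
\STATE \textbf{Input:} $\tilde x_0$, $M$, and an estimator $W$ of accuracy $\delta$.
\STATE Set $z_0=\tilde x_0$, $t_0=64M\delta^2/\mu^2$, $\sigma=16\delta$ and $\tau=\sqrt{\mu/(128\delta)}$.
\FOR{$s=0,1,2,\dots$}
\IF{$\delta\le\mu/16$}
\STATE Set $x_0=y=\tilde x_s$ and compute $\nabla F(y)$.
\STATE For $0\le t<M$, set $x_{t+1}=\Pi\big(x_t-\frac{4}{\mu(t+t_0)}[\nabla F(y)+W(x_t,y)]\big)$.
\STATE Let $\tilde x_{s+1}$ be the average of the $x_{t+1}$, $0\le t<M$, with weights proportional to $t+t_0-1$.
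\ELSE
\STATE Set $x_0=y=(\tilde x_s+\tau z_s)/(1+\tau)$ and compute $\nabla F(y)$.
\STATE For $0\le t<M$, set $x_{t+1}=\Pi\big(x_t-\frac1{\sigma M}[\nabla F(y)+W(x_t,y)+(\sigma-\mu)(x_t-y)]\big)$.
\STATE Choose $I$ uniformly from $\{0,\dots,M-1\}$ and compute $\nabla F(x_I)$.
\STATE Let $\overline W$ be the mean of $M$ copies of $W(x_I,y)$, and set $\hat\xi=\overline W-\nabla F(x_I)+\nabla F(y)$.
\STATE Set $\bar x=\frac1M\sum_{t=0}^{M-1}x_t$ and $\Gamma=\sigma(2y-\bar x-x_M)-\hat\xi$.
\STATE Set $\tilde x_{s+1}=\frac1M\sum_{t=1}^Mx_t$ and $z_{s+1}=\Pi\big((1-\tau)z_s+\tau y-\frac\tau\mu\Gamma\big)$.
\ENDIF
\ENDFOR
\STATE \textbf{Output:} $\hat x_T$, the last $\tilde x_s$ that can be completed with $T$ exact calls.
\end{algorithmic}
\end{algorithm}

Both branches evaluate $W$ exactly $M$ times per exact call.

An independent problem has a single inner mean $\bar g$. Once the iterates are close to $x_\star$, one estimate of it can serve all the remaining epochs. Let $T_0$ be the least integer such that
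\begin{equation}\label{T0}
3\Big(1+\tfrac1{100}\sqrt{\mu/\bar\delta}\Big)^{-4T_0}\le\frac{\mu^2}{16MT}.
\end{equation}
Thus $T_0=O\big((1+\sqrt{\bar\delta/\mu})\log(MT/\mu)\big)$, and $\bar\delta$ is bounded by a constant.

\begin{algorithm}[H]
\caption{Two-phase method for independent problems}\label{alg:ind}
\begin{algorithmic}
\STATE Run Algorithm \ref{alg:opt} with Algorithm \ref{alg:W} and $\delta=\bar\delta$ for $T_0$ exact calls. Call the result $x'$.
\STATE Set $r=(MT)^{-1/2}$ and $\D'=\{x\in\D:\|x-x'\|\le r\}$. Let $\hat g$ be the mean of $MT$ fresh samples of $g_w(x')$.
\STATE With fresh $v,w_0,w_1$ at each evaluation, define
\STATE $\quad W'(x,y)=(\nabla g_{w_0}(x)-\nabla g_{w_0}(y))^\top\nabla f_v(\hat g)$
\STATE $\qquad\qquad{}+\frac1r\nabla g_{w_0}(y)^\top\big[\nabla f_v((1-r)\hat g+rg_{w_1}(x))-\nabla f_v((1-r)\hat g+rg_{w_1}(y))\big]$.
\STATE \textbf{Output:} the result of Algorithm \ref{alg:opt} on $\D'$ from $x'$, with $W'$, $\delta=21\di$ and $T-T_0$ exact calls.
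\end{algorithmic}
\end{algorithm}

\section{Examples}

\subsection{Conditional random fields and Cox's partial likelihood}
With a ridge penalty, both applications in \cite{BGILZ} can be written, up to an additive constant, as
\[
F(x)=\E_v\Big[\kappa_v\Big(\log\E\big[e^{\ip{a_w}{x}}\mid v\big]-\ip{b_v}{x}\Big)\Big]+\frac\mu2\|x\|^2,\qquad\kappa_v\in\{0,1\}.
\]
Here $v$ is an observation. In Cox's model $a_w$ is the covariate of a uniform member of its risk set. In a conditional random field $a_w$ is the feature vector of a uniform labeling of $v$. Both are conditional problems with $g_w(x)=(x,e^{\ip{a_w}{x}})$. On a ball they have $\beta=2$, with constants that depend only on the radius and on the norms of the features.

\subsection{Power penalties on an expected residual}
For bounded $(A_w,b_w)$ and $0<\beta<1$, consider $F(x)=\|\E[A_wx-b_w]\|^{2+\beta}+\frac\mu2\|x\|^2$ on a ball. This is an independent problem. Its outer Hessian is $\beta$-H\"older and no smoother at a zero residual, so it is covered by our theorems but not by those of \cite{BGILZ}.

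\section{Theory}

\subsection{Definitions and assumptions}
All maps are measurable and $F$ is finite.

\begin{assumption}\label{a1}
The set $\D$ is compact and convex, and $F$ is $\mu$-strongly convex on $\D$, with $0<\mu\le1/8$.
\end{assumption}

\begin{assumption}\label{a2}
Each $g_w$ is continuously differentiable and maps $\D$ into a closed convex set $\G\subset\R^d$. For $x,y\in\D$,
\[
\|\nabla g_w(x)\|\le1,\qquad\|\nabla g_w(x)-\nabla g_w(y)\|\le\|x-y\|,\qquad\E\big[\|g_w(x)-\bar g_v(x)\|^4\mid v\big]\le1 .
\]
\end{assumption}

\begin{assumption}\label{a3}
Each $f_v$ is twice continuously differentiable. On $\G$ it satisfies $\|\nabla f_v\|\le1$, $\|\nabla^2f_v\|\le1$ and
\[
\|\nabla^2f_v(z)-\nabla^2f_v(z')\|\le2\|z-z'\|^{\gamma}.
\]
If $\beta>1$, it also satisfies $\|\nabla^3f_v(z)-\nabla^3f_v(z')\|\le2\|z-z'\|^{\beta-1}$.
\end{assumption}

\noindent\textbf{Remark.} For $\beta=0$ the H\"older condition is automatic. The unit bounds are a normalization. If the derivative bounds and the $L^4$ norm of the inner noise are at most $\Lambda\ge1$, replace $g_w$ by $g_w/\Lambda$ and $f_v$ by $\Lambda^{-5}f_v(\Lambda\,\cdot)$; this divides $\mu$ by $\Lambda^5$. Our algorithms stay in $\D$ by projection, so nothing is assumed about their iterates. The assumptions imply that $\|\nabla F\|\le1$, that $\nabla F$ is $2$-Lipschitz, and that
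\begin{equation}\label{growth}
\frac\mu2\|x-x_\star\|^2\le F(x)-F_\star\le\frac1{2\mu}\qquad(x\in\D).
\end{equation}

\begin{definition}\label{def:minimax}
Fix $\mu,\beta,T,M$. Let $\Ec$ be the infimum of all $\epsilon$ for which some $(T,M)$-algorithm outputs $\hat x\in\D$ with $\mathbb P(F(\hat x)-F_\star\le\epsilon\Delta)\ge3/4$ on every problem satisfying Assumptions \ref{a1}--\ref{a3}, in all dimensions and from every starting point. Define $\Ei$ in the same way using only independent problems.
\end{definition}

We will use the following standard inequality for a projected gradient step.

\begin{Lemma}\label{lem:step}
Let $G$ be $\sigma$-strongly convex on $\D$ with $L$-Lipschitz gradient, and let $0<\eta\le1/(2L)$. For $x,u\in\D$ and any vector $\xi$, the point $x^+=\Pi(x-\eta(\nabla G(x)+\xi))$ satisfies
\[
G(x^+)+\frac\sigma2\|u-x\|^2\le G(u)+\frac{\|x-u\|^2-\|x^+-u\|^2}{2\eta}+\ip{\xi}{u-x}+\eta\|\xi\|^2 .
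\]
\end{Lemma}
\begin{proof}
Smoothness with strong convexity, the optimality condition of the projection, and Young's inequality give, in turn,
\begin{align*}
G(x^+)+\tfrac\sigma2\|u-x\|^2&\le G(u)+\ip{\nabla G(x)}{x^+-u}+\tfrac L2\|x^+-x\|^2,\\
\ip{\nabla G(x)+\xi}{x^+-u}&\le\tfrac1{2\eta}\big(\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2\big),\\
\ip{\xi}{x-x^+}&\le\eta\|\xi\|^2+\tfrac1{4\eta}\|x^+-x\|^2 .
\end{align*}
Add the three inequalities.
\end{proof}

\subsection{Properties of the simulated gradient differences}

\begin{Proposition}\label{prop:W}
Algorithm \ref{alg:W} makes at most $5$ draws in expectation, satisfies $\E\|W(x,y)\|^2\le(2+16Z)^2\|x-y\|^2$, and has accuracy $\bar\delta$. If $\beta>1$, it is unbiased.
\end{Proposition}
\begin{proof}
The expected number of draws is at most $3+\sum_\ell2^{\ell+1}\tilde p_\ell=5$.

Assume $h=\|x-y\|>0$, since otherwise $W=0$. Condition on $v$ and $w_0$, and write $f=f_v$ and $J_x=\nabla g_{w_0}(x)$. To a pair $(a,a')\in\G^2$ associate $b=(a-a')/h$ and $z^t=ta+(1-t)a'$. Then
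\begin{equation}\label{rep}
\Psi(a,a')=(J_x-J_y)^\top\nabla f(z^1)+hJ_y^\top\int_0^1\nabla^2f(z^t)\,b\,dt .
\end{equation}
Both $b$ and $z^t$ are linear in the pair. For one sampled pair $(g_w(x),g_w(y))$ we have $\|b\|\le1$ and $\|z^t-\E z^t\|_{L^4}\le1$. In particular $\|\Psi_{i:j}\|\le2h$.

\emph{Bias.} For an average of $m$ sampled pairs, $b$ and $z^t$ are within $m^{-1/2}$ of their means in $L^2$. By \eqref{rep} and Jensen's inequality,
\begin{equation}\label{bias}
\E\|\Psi_{1:m}-\Psi(\bar g_v(x),\bar g_v(y))\|\le h\big(m^{-1/2}+2m^{-\gamma/2}+m^{-1/2}\big)\le4hm^{-\gamma/2}.
\end{equation}

\emph{Level differences.} Let $m=2^\ell$ and fix $t$. Let $(z_1,b_1)$ and $(z_2,b_2)$ be the values of $(z^t,b)$ for the two half averages in $Y_\ell$, and let $(z,b)$ be their midpoint. Expanding the fourth power shows that independent centered vectors satisfy $\E\|\sum X_i\|^4\le3(\sum\|X_i\|_{L^4}^2)^2$. Hence
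\[
\|z_1-z_2\|_{L^4}\le2m^{-1/2},\qquad\|b_1-b_2\|_{L^4}\le4m^{-1/2}.
\]
Write $A_i=\nabla^2f(z_i)$. The linear terms of Taylor expansions about the midpoint $z$ cancel, so Assumption \ref{a3} gives
\[
\Big\|\nabla f(z)-\frac{\nabla f(z_1)+\nabla f(z_2)}2\Big\|\le\|z_1-z_2\|^{1+\gamma},\qquad
\Big\|\nabla^2f(z)-\frac{A_1+A_2}2\Big\|\le2\|z_1-z_2\|^\beta .
\]
For $\beta\le1$ the second bound follows directly from the H\"older condition. Moreover,
\[
\nabla^2f(z)b-\frac{A_1b_1+A_2b_2}2=\Big(\nabla^2f(z)-\frac{A_1+A_2}2\Big)b-\frac14(A_1-A_2)(b_1-b_2).
\]
Insert these relations in \eqref{rep}, and use the inequalities of H\"older and Minkowski. Since $\beta\le1+\gamma\le2$,
\begin{equation}\label{level}
\frac{\|Y_\ell\|_{L^2}}h\le\Big(\frac2{\sqrt m}\Big)^{1+\gamma}+2\Big(\frac2{\sqrt m}\Big)^\beta+\frac12\Big(\frac2{\sqrt m}\Big)^\gamma\frac4{\sqrt m}\le16m^{-\beta/2}.
\end{equation}

\emph{Conclusion.} Now average over $v$ and $w_0$. By \eqref{level},
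\[
\|W\|_{L^2}\le2h+16h\Big(\sum_\ell2^{-\beta\ell}/\tilde p_\ell\Big)^{1/2}=(2+16Z)h .
\]
Therefore $\|\xi\|_{L^2}\le(4+16Z)h\le20Zh$. The means of the $Y_\ell$ telescope, so $\E W=\E\Psi_{1:2^K}$. For $K=\infty$ this is read as a limit, the series being absolutely convergent by \eqref{level}. Since $\E\Psi(\bar g_v(x),\bar g_v(y))=\nabla F(x)-\nabla F(y)$, inequality \eqref{bias} bounds the bias by $4hM^{-\gamma/2}$ if $\beta\le1$, and by $0$ if $\beta>1$.
\end{proof}

\subsection{Properties of the optimization algorithm}
In the next two lemmas, expectations are conditional on the state at the start of epoch $s$, and $\xi_t$ is the error of $W(x_t,y)$.

\begin{Lemma}\label{lem:plain}
If $\delta\le\mu/16$, then $\E F(\tilde x_{s+1})-F_\star\le72(\delta/\mu)^2\,(F(\tilde x_s)-F_\star)$.
\end{Lemma}
\begin{proof}
Let $V=M\delta^2\ge1$, $e_t=\|x_t-x_\star\|$ and $\eta_t=4/(\mu(t+t_0))$. Then $\eta_t\le\mu/(16V)\le1/4$. Given $x_t$, the mean of $\ip{\xi_t}{x_\star-x_t}+\eta_t\|\xi_t\|^2$ is at most
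\[
\delta e_t(e_t+e_0)+2\eta_tV(e_t^2+e_0^2)\le\frac\mu4e_t^2+\Big(\frac{4\delta^2}\mu+2\eta_tV\Big)e_0^2,
\]
where we used $\delta e_te_0\le\mu e_t^2/16+4\delta^2e_0^2/\mu$. Lemma \ref{lem:step} with $G=F$ and $u=x_\star$ gives
\[
\E F(x_{t+1})-F_\star\le\frac\mu8\big[(t+t_0-2)\E e_t^2-(t+t_0)\E e_{t+1}^2\big]+\Big(\frac{4\delta^2}\mu+\frac{8V}{\mu(t+t_0)}\Big)e_0^2 .
\]
Multiply by $t+t_0-1$ and sum over $t<M$. The first term telescopes to at most $\mu t_0^2e_0^2/8$. Since $t_0\ge2$, the weights sum to at least $\frac M2\max(M,t_0)$. By convexity,
\[
\E F(\tilde x_{s+1})-F_\star\le\Big(\frac{\mu t_0}{4M}+\frac{4\delta^2}\mu+\frac{16V}{\mu M}\Big)e_0^2=\frac{36\delta^2}\mu e_0^2 .
\]
The claim follows from \eqref{growth}.
\end{proof}

\begin{Lemma}\label{lem:acc}
Let $\delta>\mu/16$ and $\mathcal L_s=F(\tilde x_s)-F_\star+\frac\mu2\|z_s-x_\star\|^2$. Then $\E\mathcal L_{s+1}\le(1-\tau)\mathcal L_s$.
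\end{Lemma}
\begin{proof}
The inner loop takes steps of size $\eta=1/(\sigma M)$ on $G=F+\frac{\sigma-\mu}2\|\cdot-y\|^2$. This function is $\sigma$-strongly convex, and $G\ge F$ because $\sigma>\mu$. Its gradient is $(2+\sigma)$-Lipschitz, and $\eta(2+\sigma)\le1/(8\sqrt M)+1/M\le1/2$.

Fix $u\in\D$ and average Lemma \ref{lem:step} over $t<M$. Put $\rho=\frac1M\sum_{t<M}\|x_t-y\|^2$ and $\bar\xi=\frac1M\sum_{t<M}\xi_t$. Expanding all squares about $y$ and using the convexity of $F$, we obtain
\begin{align*}
F(u)\ge{}&F(\tilde x_{s+1})+\ip{\sigma(2y-\bar x-x_M)-\bar\xi}{u-y}+\frac\mu2\|u-y\|^2\\
&+\frac\sigma2\big(\rho+\|x_M-y\|^2\big)+\frac1M\sum_{t<M}\big(\ip{\xi_t}{x_t-y}-\eta\|\xi_t\|^2\big).
\end{align*}
The last average has mean at least $-(\delta+\delta^2/\sigma)\E\rho\ge-\frac\sigma4\E\rho$.

Both $\E\hat\xi$ and $\E\bar\xi$ equal the expected average of the biases of $W(\cdot,y)$ at $x_0,\dots,x_{M-1}$. So in expectation we may replace $\bar\xi$ by $\hat\xi$ in the inner product. Splitting $\hat\xi$ into its bias and its fluctuation gives $\E\|\hat\xi\|^2\le2\delta^2\E\rho$. As $\|\bar x-y\|^2\le\rho$,
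\[
\E\|\Gamma\|^2\le3\,\E\big[(\sigma^2+2\delta^2)\rho+\sigma^2\|x_M-y\|^2\big]\le4\sigma^2\,\E\big[\rho+\|x_M-y\|^2\big].
\]
Since $1/(16\sigma)=\tau^2/(2\mu)$, we have shown that
\begin{equation}\label{map}
F(u)\ge\E\Big[F(\tilde x_{s+1})+\ip{\Gamma}{u-y}+\frac{\tau^2}{2\mu}\|\Gamma\|^2\Big]+\frac\mu2\|u-y\|^2 .
\end{equation}

The rest is Nesterov's potential argument \cite{Nesterov}. We have $\tau<1$, and the projection is nonexpansive, so
\[
\frac\mu2\|z_{s+1}-x_\star\|^2\le\frac{\mu(1-\tau)}2\|z_s-x_\star\|^2+\frac{\mu\tau}2\|y-x_\star\|^2-\tau\ip{\Gamma}{(1-\tau)z_s+\tau y-x_\star}+\frac{\tau^2}{2\mu}\|\Gamma\|^2 .
\]
Take expectations, and add \eqref{map} at $u=\tilde x_s$ with weight $1-\tau$ and at $u=x_\star$ with weight $\tau$. The terms in $\|\Gamma\|^2$ and in $\|y-x_\star\|^2$ cancel. The vector paired with $-\Gamma$ is $(1-\tau)(\tilde x_s+\tau z_s-(1+\tau)y)=0$. Dropping the nonpositive term in $\|\tilde x_s-y\|^2$ gives the claim.
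\end{proof}

\begin{Proposition}\label{prop:rate}
With any estimator of accuracy $\delta$, Algorithm \ref{alg:opt} satisfies
\[
\E F(\hat x_T)-F_\star\le3\Big(1+\tfrac1{100}\sqrt{\mu/\delta}\Big)^{-4T}\Delta .
\]
\end{Proposition}
\begin{proof}
Put $u=\sqrt{\mu/\delta}$. If $u\ge4$, apply Lemma \ref{lem:plain} and note that $72u^{-4}\le(1+u/100)^{-4}$. If $u<4$, then $\tau=u/\sqrt{128}<1/\sqrt8$, and $\mathcal L_0\le2\Delta$ by \eqref{growth}. Lemma \ref{lem:acc} bounds the error by $2(1-\tau)^{\lfloor T/2\rfloor}\Delta\le3e^{-\tau T/2}\Delta$. Finally, $\tau/8\ge u/100$.
\end{proof}

\begin{Theorem}\label{thm:cond}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg:opt} with the estimator of Algorithm \ref{alg:W} and $\delta=\bar\delta$ is a $(T,M)$-algorithm. For every $T$,
\[
\E F(\hat x_T)-F_\star\le3\alpha^T\Delta,\qquad\alpha=\Big(1+\tfrac1{100}\sqrt{\mu/\bar\delta}\Big)^{-4}.
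\]
Consequently $\Ei\le\Ec\le12\alpha^T$. Here $\bar\delta\le C\dc$ if $\beta\ne1$, and $\bar\delta\le C\dc\log M$ if $\beta=1$, with $C$ depending only on $\beta$.
\end{Theorem}
\begin{proof}
Combine Propositions \ref{prop:W} and \ref{prop:rate}, and apply Markov's inequality.
\end{proof}

\begin{Corollary}
For every $\alpha'>\alpha$, almost surely $F(\hat x_T)-F_\star=o((\alpha')^T)$ as $T\to\infty$.
\end{Corollary}
\begin{proof}
The iterates do not depend on the horizon, and $\sum_T(\alpha')^{-T}(F(\hat x_T)-F_\star)$ has finite mean.
\end{proof}

\subsection{Properties of the two-phase algorithm}

\begin{Theorem}\label{thm:ind}
Let $T\ge2T_0$. On independent problems satisfying Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg:ind} is a $(T,M)$-algorithm, and it shows that
\[
\Ei\le24\Big(1+\tfrac1{500}\sqrt{\mu/\di}\Big)^{-4(T-T_0)} .
\]
\end{Theorem}
\begin{proof}
The expected number of draws is at most $5MT_0+MT+3M(T-T_0)\le5MT$.

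By Theorem \ref{thm:cond}, \eqref{T0} and \eqref{growth}, we have $\E F(x')-F_\star\le\Delta$ and $\E\|x'-x_\star\|^2\le r^2/16$. Also $\E\|\hat g-\bar g(x')\|^2\le r^2$. Hence the event
\[
\mathcal A=\{\|x'-x_\star\|\le r,\ \|\hat g-\bar g(x')\|\le4r\}
\]
has probability at least $7/8$. Condition on values of $x'$ and $\hat g$ in $\mathcal A$. Then $x_\star\in\D'$, and $\|\hat g-\bar g(x)\|\le5r$ for all $x\in\D'$.

Take $x,y\in\D'$ with $h=\|x-y\|>0$. Let $b$ and $z^t$ be associated with the pair $(g_{w_1}(x),g_{w_1}(y))$ as in \eqref{rep}. Then
\[
W'=(J_x-J_y)^\top\nabla f_v(\hat g)+hJ_y^\top\int_0^1\nabla^2f_v\big((1-r)\hat g+rz^t\big)\,b\,dt .
\]
Thus $\|W'\|\le2h$, and its error has norm at most $4h$. If we replace the argument of $\nabla f_v$ by $\bar g(x)$ and that of $\nabla^2f_v$ by $\E z^t$, then by \eqref{rep} the mean becomes $\nabla F(x)-\nabla F(y)$. The first argument moves by at most $5r$. The second moves by at most $5r+r\|z^t-\E z^t\|$, whose mean is at most $6r$. So the bias is at most $(5r+2(6r)^\gamma)h\le17r^\gamma h$. Since $r^\gamma\le\di$, the estimator $W'$ has accuracy $21\di$ on $\D'$.

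Proposition \ref{prop:rate} on $\D'$ now gives
\[
\E\big[(F(\hat x)-F_\star)\mathbf 1_{\mathcal A}\big]\le3\Big(1+\tfrac1{500}\sqrt{\mu/\di}\Big)^{-4(T-T_0)}\Delta .
\]
By Markov's inequality, the probability that $\mathcal A$ occurs and the error exceeds eight times this bound is at most $1/8$.
\end{proof}

\subsection{Lower bounds}
We first bound what can be done with a few fully observed random quadratics. We then build compositions in which these quadratics are expensive to observe.

For $Q(x)=\frac12x^\top Hx-\ip bx$ with $H$ symmetric, put $\|Q\|=\max(\|H\|,\|b\|)$. A \emph{quadratic problem} with parameter $\nu>0$ is a law of $Q$ such that $\|Q\|\le1$, $\E H\succeq0$, and the minimizer of $\Phi(x)=\frac\nu2\|x\|^2+\E Q(x)$ lies in the unit ball.

\begin{Lemma}\label{lem:poly}
Let $n\ge T\ge1$ and $\nu>0$. Put $\lambda_j=\frac12\sqrt{T/n}\,(j/T)^2$ for $0\le j\le T$. There is a probability vector $(\pi_j)$ such that every polynomial $R$ of degree at most $T$ with $R(-\nu)=1$ satisfies
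\[
\sum_{j=0}^T\pi_je^{-n\lambda_j^2}R(\lambda_j)^2\ge\big(1+26\sqrt\nu\,(n/T)^{1/4}\big)^{-4T}.
\]
\end{Lemma}
\begin{proof}
Let $l_j$ be the value at $-\nu$ of the $j$th Lagrange basis polynomial for these nodes. Set $\Sigma=\sum_j|l_j|e^{n\lambda_j^2/2}$ and $\pi_j=|l_j|e^{n\lambda_j^2/2}/\Sigma$. Since $1=\sum_jl_jR(\lambda_j)$, the Cauchy--Schwarz inequality bounds the sum in the statement below by $\Sigma^{-2}$.

Let $u=\sqrt{\nu/\lambda_T}=\sqrt{2\nu}(n/T)^{1/4}$ and $a=uT$. For $j\ge1$ we have $\prod_{0\le i\le T,\,i\ne j}|j^2-i^2|=(T-j)!(T+j)!/2$. Therefore
\[
|l_0|=\prod_{i=1}^T\Big(1+\frac{a^2}{i^2}\Big),\qquad|l_j|=|l_0|\,\frac{2a^2}{a^2+j^2}\,\frac{(T!)^2}{(T-j)!(T+j)!}\quad(j\ge1).
\]
The last fraction equals $\prod_{i=1}^j(1-\frac j{T+i})\le e^{-j^2/(2T)}$, while $n\lambda_j^2\le j^2/(4T)$. Comparing decreasing sums with integrals, we get
\[
\log\Sigma\le\sum_{j=1}^T\Big[\log\Big(1+\frac{a^2}{j^2}\Big)+\frac{2a^2}{a^2+j^2}\Big]\le T\big[\log(1+u^2)+4u\arctan(1/u)\big].
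\]
Hence $\Sigma^{1/(2T)}\le(1+u)e^{\min(\pi u,2)}\le1+\frac{e^2-1}2\pi u+e^2u\le1+18u$. Since $18\sqrt2<26$, the lemma follows.
\end{proof}

\begin{Proposition}\label{prop:quad}
Let $n\ge T\ge1$ and $\nu>0$. There are a dimension $p$ and a random quadratic problem in $\R^p$ with the following property. Any algorithm that sees $n$ independent samples of $Q$ and makes $T$ queries to $(\Phi,\nabla\Phi)$ outputs a point $\hat x$ such that, with probability at least $0.9$,
\[
\frac{\Phi(\hat x)-\min\Phi}{\Phi(0)-\min\Phi}\ge\frac18\big(1+26\sqrt\nu\,(n/T)^{1/4}\big)^{-4T}.
\]
\end{Proposition}
\begin{proof}
\emph{The instance.} Take $\lambda_j$ and $\pi_j$ from Lemma \ref{lem:poly}, and let $m$ be large. Split $p=(T+1)m$ coordinates into groups $0,\dots,T$ of size $m$. On group $j$, let the diagonal matrix $A$ have entries $\nu+\lambda_j$, and let $x^\circ$ have entries $\varepsilon\sqrt{\pi_j/(m(\nu+\lambda_j))}$. Put $b^\circ=Ax^\circ$. Choose $\varepsilon>0$ so small that $\|x^\circ\|\le1$ and $\|b^\circ\|\le1/(20n)$.

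The problem is indexed by a Haar distributed orthogonal matrix $U$. A sample is
\[
H=UDU^\top,\qquad b=20n\,\iota\,Ub^\circ .
\]
Here $D$ is diagonal with independent $\pm1$ entries, of mean $\lambda_j$ on group $j$, and $\iota$ is an independent Bernoulli variable of mean $1/(20n)$. This is a quadratic problem, and $\Phi(Ux)=\frac12x^\top Ax-\ip{b^\circ}x$.

\emph{What the samples reveal.} Each coordinate receives a sign pattern $s\in\{\pm1\}^n$ from the sampled matrices $D_1,\dots,D_n$. Let $E_{s,j}$ be the span of the coordinates in group $j$ with pattern $s$, and let $E_s=\bigoplus_jE_{s,j}$. Subscripts $s$ and $(s,j)$ on a vector denote its components in these spaces. By the law of large numbers, with probability tending to one as $m\to\infty$,
\begin{equation}\label{lln}
\dim E_{s,j}\ge\frac m2\,2^{-n}\prod_{i=1}^n(1+s_i\lambda_j)\qquad\text{for all }s,j .
\end{equation}
With probability at least $0.95$, all $n$ sampled values of $\iota$ are zero. Condition on both events, on $D_1,\dots,D_n$, and on the algorithm's random seed. The matrix $U$ is still Haar distributed. The samples are now determined by the subspaces $UE_s$, because the $i$th sampled matrix acts on $UE_s$ as multiplication by $s_i$.

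\emph{What the queries reveal.} We construct independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{T+1}$ such that
\begin{equation}\label{krylov}
U^\top\hat x\in\mathcal K_T+\mathcal Z_{T+1},
\end{equation}
where $\mathcal K_t=\operatorname{span}\{A^ib^\circ_s:0\le i<t,\text{ all }s\}$ and $\mathcal Z_t=\operatorname{span}\{(\zeta_i)_{s,j}:i\le t,\text{ all }s,j\}$.

Let $\mathcal W_t=\mathcal K_t+\mathcal Z_t$. This space is the direct sum of its intersections with the $E_s$. Let $\mathcal F_t$ be generated by the subspaces $UE_s$, by $\zeta_1,\dots,\zeta_t$, and by the restriction of $U$ to $\mathcal W_t$. We maintain two properties:
\begin{itemize}
\item[(i)] the first $t$ answers are $\mathcal F_t$-measurable;
\item[(ii)] given $\mathcal F_t$, the restrictions of $U$ to the spaces $N_s=E_s\cap\mathcal W_t^\perp$ are independent uniform isometries onto the known spaces $UN_s$.
\end{itemize}
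Both hold for $t=0$. The $N_s$ are nonzero for large $m$, by \eqref{lln}.

The next query $x$ is $\mathcal F_t$-measurable. Choose $\mathcal F_t$-measurable unit vectors $u^s\in UN_s$ with $x\in U\mathcal W_t+\operatorname{span}\{u^s\}$. By (ii), the vectors $U^\top u^s$ are independent and uniform on the unit spheres of the $N_s$. Multiply each by an independent chi variable with $\dim N_s$ degrees of freedom, sum over $s$, and add an independent standard Gaussian vector in $\mathcal W_t$. The result $\zeta_{t+1}$ is standard Gaussian and independent of $\mathcal F_t$, and $U^\top x\in\mathcal K_t+\mathcal Z_{t+1}$.

The space $\mathcal Z_{t+1}$ is $A$-invariant. So $U^\top x$, $AU^\top x$ and $b^\circ$ all lie in $\mathcal W_{t+1}$, which gives (i) for $t+1$. Passing to $\mathcal F_{t+1}$ reveals independent auxiliary variables, then the preimages of known vectors, and then the images of known vectors, each lying in a single block. A uniform isometry conditioned on such data is uniform on the orthogonal complement, which gives (ii). Treating $\hat x$ as query number $T+1$ proves \eqref{krylov}.

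\emph{The error.} The space $\mathcal Z_{T+1}\cap E_{s,j}$ is a uniformly random subspace of $E_{s,j}$ of dimension $T+1$. The squared cosine of its angle with $x^\circ_{s,j}$ has mean $(T+1)/\dim E_{s,j}$. With probability tending to one as $m\to\infty$, uniformly over algorithms, all these squared cosines are at most $1/2$.

By \eqref{krylov}, the component of $x^\circ-U^\top\hat x$ in $E_{s,j}$ is $R_s(\lambda_j)x^\circ_{s,j}$ plus a vector of $\mathcal Z_{T+1}\cap E_{s,j}$, where $\deg R_s\le T$ and $R_s(-\nu)=1$. The relative error is therefore at least
\[
\frac1{2\varepsilon^2}\sum_{s,j}(\nu+\lambda_j)R_s(\lambda_j)^2\|x^\circ_{s,j}\|^2=\frac12\sum_{s,j}\pi_j\frac{\dim E_{s,j}}mR_s(\lambda_j)^2 .
\]
At least $2^{n-1}$ patterns have $\sum_is_i\ge0$. For these, $\prod_i(1+s_i\lambda_j)\ge(1-\lambda_j^2)^{n/2}\ge e^{-n\lambda_j^2}$, because $\lambda_j\le1/2$. Now \eqref{lln} and Lemma \ref{lem:poly} give the stated bound. For large $m$ the excluded events have total probability at most $0.1$.
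\end{proof}

The next lemma supplies the outer functions. Each of them reads a polynomial over a finite field from the inner mean and uses it to select a quadratic.

\begin{Lemma}\label{lem:code}
There is an absolute constant $c_0>0$ with the following property. Let $0\le\beta\le1$ and $k\ge1$, let $q>2k$ be prime, and let $(Q_a)_{a\in\mathbb F_q}$ be quadratics on $\R^p$ with $\|Q_a\|\le2$. Let $e_{j,a}$, for $1\le j\le2k$ and $a\in\mathbb F_q$, be the standard basis of $\R^{2kq}$. For a polynomial $P$ over $\mathbb F_q$ of degree at most $k$, put $\theta_P=\frac1{2k}\sum_{j=1}^{2k}e_{j,P(j)}$. Let $r=1/(4\sqrt k)$. Then there are functions $f_{i,c}$, for $i,c\in\mathbb F_q$, that satisfy Assumption \ref{a3} on $\G=\{\|x\|\le r\}\times\R^{2kq}$ and
\[
f_{i,c}(x,\theta_P)=\frac\mu2\|x\|^2+c_0r^{2+\beta}Q_{P(i)+c}(x/r)\qquad\text{for every }P .
\]
\end{Lemma}
\begin{proof}
Distinct polynomials differ at $k$ or more of the $2k$ points. Hence $\|\theta_P-\theta_{P'}\|\ge1/\sqrt{2k}>2r$. Fix a smooth $\chi:\R\to\R$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and define
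\[
f_{i,c}(x,z)=\frac\mu2\|x\|^2+c_0r^{2+\beta}\sum_P\chi\Big(\frac{\|z-\theta_P\|^2}{r^2}\Big)Q_{P(i)+c}(x/r).
\]
The summands have disjoint supports, which gives the stated identity. For $\|x\|\le1$, the first three derivatives of $(x,z)\mapsto\chi(\|z\|^2)Q_a(x)$ are bounded in operator norm by an absolute constant. For small $c_0$, the $l$th derivative of the second term of $f_{i,c}$ is therefore at most $\frac12r^{2+\beta-l}$ on $\G$, for $l=1,2,3$. This gives the required bounds on the gradient and the Hessian. The Hessians at two points at distance $h$ differ by at most $\min(r^\beta,r^{\beta-1}h)\le h^\beta$.
\end{proof}

\begin{Theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for all $\beta\in[0,2]$, $0<\mu\le1/8$, $T\ge1$ and $M\ge4$,
\[
\Ec\ge\frac1{24}\big(1+C\sqrt{\mu/\dc}\big)^{-4T},\qquad\Ei\ge\frac1{24}\big(1+C\sqrt{\mu/\di}\big)^{-4T}.
\]
The hard instances have infinitely differentiable components and uniformly bounded inner noise.
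\end{Theorem}
\begin{proof}
Let $S=10MT$. A $(T,M)$-algorithm makes more than $S$ draws with probability at most $1/2$. So it suffices to give a random problem on which every algorithm with at most $S$ draws and $T$ exact calls has at least the stated error with probability at least $0.8$. The original algorithm then has that error with probability at least $0.3>1/4$ on some fixed problem. We give three reductions to Proposition \ref{prop:quad}, all with $\tilde x_0=0$.

\emph{(a) A smooth independent problem.} Take $n=S$, $\nu=16\mu$, the unit ball $\D$, and $\G=[-1,1]$. With $Q$ a sample from the quadratic problem, let
\[
g_w(x)=\tfrac14\big(\tfrac\nu2\|x\|^2+Q(x)\big),\qquad f_v(z)=f(z)=\tfrac z2+\tfrac{z^2}8 .
\]
Assumptions \ref{a2} and \ref{a3} hold for every $\beta$. On $\G$ we have $\frac14\le f'\le\frac34$ and $f''>0$. Hence $F=f(\Phi/4)$ is $\mu$-strongly convex, and its relative error is at least one third of that of $\Phi$. An exact call is computed from $(\Phi,\nabla\Phi)$, and a draw uses at most one sample of $Q$. Proposition \ref{prop:quad} gives
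\begin{equation}\label{la}
\Ec\ge\Ei\ge\tfrac1{24}\big(1+C\sqrt\mu\,M^{1/4}\big)^{-4T}.
\end{equation}
This proves the theorem for $\beta\ge1$. From now on let $\beta<1$.

\emph{Encoding a quadratic problem.} Given $k$, let $r=1/(4\sqrt k)$, and take the random problem of Proposition \ref{prop:quad} with
\[
n=T,\qquad\nu=\mu/(c_0r^\beta).
\]
The quadratics on $\R^p$ form a finite-dimensional normed space. So there is a finite set of quadratics of norm at most $2$ whose convex hull contains all those of norm at most $1$. List this set, with repetitions, as $(Q_a)_{a\in\mathbb F_q}$ for a prime $q>\max(2k,25S^2)$. The list does not depend on the realization of the problem. Using a fixed triangulation of the convex hull, round a sample $Q$ to a random \emph{label} $a$ with $\E[Q_a\mid Q]=Q$.

We use the functions of Lemma \ref{lem:code} on $\D=\{\|x\|\le r\}$. For a given polynomial $P$, an inner draw is
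\[
g_w(x)=(x,e_{j,P(j)}),\qquad j\text{ uniform in }\{1,\dots,2k\}.
\]
Its mean is $(x,\theta_P)$ and $\|e_{j,P(j)}-\theta_P\|\le1$, so Assumption \ref{a2} holds. In both constructions below, the outer function is an $f_{i,c}$ for which $P(i)+c$ is a fresh label. It follows that
\[
F(x)=\frac\mu2\|x\|^2+c_0r^{2+\beta}\,\E Q(x/r)=c_0r^{2+\beta}\,\Phi(x/r).
\]
Thus Assumption \ref{a1} holds, exact calls are queries to $\Phi$, and $F$ and $\Phi$ have the same relative error. We will use the fact that the values of a uniformly random polynomial of degree at most $k$ at any $k+1$ distinct points are independent and uniform.

\emph{(b) The conditional problem.} Take $k=10M$. An outer draw generates a label $a$ and then a polynomial $P$, uniform subject to $P(0)=a$. We set $v=P$ and $f_v=f_{0,0}$. Inner draws for this $v$ use $P$.

The draws can be simulated exactly as follows. Answer an outer draw with $f_{0,0}$. For the first $k$ inner draws attached to it, choose $j$ uniformly, and assign $P(j)$ an independent uniform value if it has none yet. This has the correct law, because any $k$ values of $P$ at nonzero points are uniform and independent of $P(0)$. At inner draw number $k+1$, take a fresh sample of $Q$ and round it to $a$. Then choose $P$ uniformly subject to $P(0)=a$ and the values already assigned, and use it from then on.

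At most $S/k=T$ outer draws receive more than $k$ inner draws. The simulation therefore uses at most $T$ samples of $Q$. Since $\sqrt\nu\le C\sqrt\mu\,M^{\beta/4}$, Proposition \ref{prop:quad} gives the bound on $\Ec$.

\emph{(c) The independent problem.} Take $k=S$. Choose one uniform polynomial $P$ as part of the random problem, independently of the quadratic problem. All inner draws use this $P$. An outer draw generates a label $a$ and a uniform $i\in\mathbb F_q$, and returns $f_{i,c}$ with $c=a-P(i)$. For each realization of the problem, $v$ and $w$ are independent.

Each draw involves $P$ at one point, and there are at most $k$ draws. So the value of $P$ at each new point is uniform and independent of the quadratic problem, the labels and the past. Except with probability at most $(S^2/2+2kS)/q\le0.1$, the indices $i$ of the outer draws are distinct and lie outside $\{1,\dots,2k\}$. In that case each $P(i)$ is used only once, so $c$ is uniform and independent of $a$.

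Consider the simulation that answers outer draws with uniform pairs $(i,c)$, and inner draws with a uniform $j$ and an independent uniform value for each new $j$. It uses no samples of $Q$, and it can be coupled to agree with the true interaction with probability at least $0.9$. Since $\sqrt\nu\le C\sqrt\mu\,(MT)^{\beta/4}$, Proposition \ref{prop:quad} shows that the relative error is at least
\[
\tfrac18\big(1+C\sqrt\mu\,(MT)^{\beta/4}\big)^{-4T}
\]
with probability at least $0.8$. Combine this with \eqref{la}, and note that $\min\{M^{1/4},(MT)^{\beta/4}\}\le\sqrt{2/\di}$. This gives the bound on $\Ei$.
\end{proof}

Theorems \ref{thm:cond}--\ref{thm:lower} prove \eqref{mainc} and \eqref{maini}. They also show how much smoothness a dimension-free version of Theorem 1 of \cite{BGILZ} requires.

\begin{Corollary}\label{cor:threshold}
Consider unbiased estimators of $\nabla F(x)-\nabla F(y)$ that use only draws, have expected cost at most $C$, and have second moment at most $C\|x-y\|^2$, where $C$ depends only on $\beta$. If $\beta>1$, there is one that works for all conditional problems. If $\beta<1$, there is none that works for all independent problems.
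\end{Corollary}
\begin{proof}
The first claim is Proposition \ref{prop:W}. For the second, run Algorithm \ref{alg:opt} with such an estimator and epoch length $\lfloor5M/C\rfloor$. The accuracy is $O(M^{-1/2})$. For $T=1$ and fixed $\mu$, Proposition \ref{prop:rate} would give $\Ei=O(1/M)$ as $M\to\infty$. Theorem \ref{thm:lower} gives $\Ei=\Omega(M^{-\beta})$, a contradiction.
\end{proof}

\end{document}
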